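\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{A complete family of second-law-like inequalities for feedback through a thermal sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information flow and transfer entropy constrain the energetics of feedback, but they do not determine how much heat a given task requires with a given sensor.
We solve this problem for irreducible finite-state Markov systems observed through a Brownian pointer of fixed mobility and coupling.
The optimization runs over all memories and feedback laws, with a free external clock and Landauer-limited memory updates allowed.
Each smooth convex function of the controller's posterior yields a second-law-like inequality, and we prove that these inequalities are complete: together they give exactly the least sum of heat and task cost.
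Those built from Shannon entropy fall short already for tracking a single bit.
As a consequence of completeness, approaching the Bayes-optimal filter costs exactly $2k_{\rm B}T$ per nat of transfer entropy.
By a direct argument, we also find in closed form the least heat needed to cool a Brownian particle to a prescribed kinetic temperature when the pointer senses its velocity.
There, autonomous linear controllers approach the minimum.
\end{abstract}

\maketitle

\section{Introduction}

A feedback controller can draw work from a single heat bath only by releasing heat of its own.
Information thermodynamics places an information rate between the two,
\begin{equation}\label{eq:old}
{\dot W}_{\rm ext}\le k_{\rm B}T{\dot I}_{\rm flow}\le{\dot Q},
\end{equation}
where ${\dot Q}$ is the heat released by the controller and ${\dot I}_{\rm flow}$ is the information flow~\cite{Allahverdyan,Hartich14,HE}.
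The work is also bounded by the transfer entropy rate~\cite{SU,Sandberg} and by the entropy pumping~\cite{KQ,MR}.
Horowitz and Sandberg~\cite{HS} ordered these measures in a hierarchy, connected them with optimal filtering, and asked which of them is the appropriate one.
They argued that information flow and transfer entropy are each the least cost of a particular way of recording measurements.
In both of their scenarios, the minimum calls for a device that relaxes arbitrarily fast while coupled to the system.
Such a device is also an arbitrarily good sensor, because the fluctuation-dissipation relation ties its noise to its mobility.
This leaves open the design question behind their comparison: given the sensor and the task, how little heat can a controller release?

Later work answers parts of it.
The information-theoretic cost of a prescribed update rule is attained in the limit of infinite mobility~\cite{Ehrich}, and memories can be optimized against costs of this kind~\cite{Still}.
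Hartich \emph{et al}~\cite{Hartich16} showed that a sensor whose information flow equals its transfer entropy rate is at most half efficient, and Matsumoto and Sagawa~\cite{Matsumoto} linked this case to sufficient statistics.
There are general lower bounds on the heat of feedback cooling~\cite{Dechant} and on the information needed for control~\cite{Leighton}.
Dynamic programming has been used to optimize the work done on a partially observed system, with the measurements taken as given or assigned a price~\cite{Mottes,Panizon}.
To our knowledge, none of these results provides matching upper and lower bounds on the heat for a fixed thermal sensor and a general task.

We obtain such bounds here for the model of \sref{sec:model}: a finite-state system, one Brownian pointer, and an arbitrary clocked memory with ideal updates.
In \sref{sec:family}, we attach an inequality to each smooth convex function of the controller's posterior, with the right half of \eref{eq:old} as one member.
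Our main result, theorem~\ref{th:complete}, is that this family determines the minimum cost of every task.
The appropriate information measure thus depends on the task, and is found by solving a Bellman inequality with two additional thermodynamic terms.
\Sref{sec:app} applies the theory to a binary signal and to optimal filtering, and then solves the cooling model of~\cite{HS} over all controllers.

Several of our tools are classical.
Convex functions of the posterior were developed as information measures by Blackwell~\cite{Blackwell} and DeGroot~\cite{DeGroot}, and the duality between occupation measures and Bellman inequalities comes from stochastic control~\cite{FV}.
The idea that a family of second laws can be sufficient as well as necessary is familiar from single-shot thermodynamics~\cite{Brandao}.

\section{Feedback model}\label{sec:model}

We keep the measurement device of~\cite{HS}, an overdamped particle driven by the observed quantity, and leave the rest of the controller free.
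Until \sref{sec:cool}, we set $k_{\rm B}T=1$.

\subsection{Dynamics}

The system has states $x\in\{1,\dots,n\}$, $n\ge2$.
It jumps from $x'$ to $x$ at a rate $w_a(x|x')$ that depends on the applied action $a$, and we write its master equation as ${\dot p}=L_ap$.
The task is specified by a cost rate $c_a(x)$, for example a multiple of an estimation error or of the heat released by the system.
We assume that $a$ ranges over a compact metric space and that $w_a$ and $c_a$ are continuous in $a$.
We also assume that the jumps $x'\to x$ with positive rate form a strongly connected graph, the same for all $a$.

The controller consists of a pointer $y\in\mathbb{R}$ and a memory $m$, which may be discrete or continuous and of any size.
Only the pointer feels the system:
\begin{equation}\label{eq:pointer}
{\dot y}_t=D[h(x_t)+F_t(y_t,m)]+\xi_t,\qquad \langle\xi_t\xi_{t'}\rangle=2D\delta(t-t').
\end{equation}
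The mobility $D>0$ and the coupling $h$ define the sensor and are fixed.
The force $F_t(y,m)$ and the action $a_t(y,m)$ are ours to choose.
In addition, at finitely many prescribed instants per period, the controller may \emph{update} $(y,m)$ by any stochastic map that does not depend on $x$.
Between updates, in the \emph{sensing intervals}, $m$ is constant.
An electrical example is a capacitor fed by a signal current and shunted by a resistor.
The resistor fixes $D$, while the controller reads and resets the capacitor through much faster circuits of its own.

We regard the joint density as a vector $p=(p_x(y,m))_{x=1}^n$ and multiply vectors componentwise.
In a sensing interval,
\begin{equation}\label{eq:FP}
\partial_tp=L_ap-\partial_yJ,\qquad J=D[(h+F)p-\partial_yp].
\end{equation}
The controller's density is $\rho=\sum_xp_x$, and its \emph{posterior} is $\pi=p/\rho$, a point of the probability simplex $\Delta$.
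Two vectors tangent to $\Delta$ will appear throughout,
\begin{equation}
z=\partial_y\pi,\qquad b(\pi)=\pi\,(h-h\cdot\pi).
\end{equation}
The first is the gain with which the posterior responds to the pointer.
The second satisfies $h\cdot b={\rm Var}_\pi h$.

By a \emph{controller} we mean a periodic protocol in a periodic steady state.
Time-independent protocols without updates are included.
We write $\langle\cdot\rangle_t$ for the average at time $t$, and $\langle\cdot\rangle$ for its mean over a period.

\subsection{Energetics}

As in~\cite{HS}, we count the drift $Dh$ as reversible.
The pointer then releases heat at the rate
\begin{equation}\label{eq:heat}
{\dot Q}_t=D\int F\,(F\rho-\partial_y\rho)\,\rmd y\,\rmd m.
\end{equation}
Counting $h$ as a force leads to the same minimum cost, as we show in \sref{sec:disc}.

An update releases heat at least $-\Delta S$, where $S=-\int\rho\ln\rho$ is the controller's entropy.
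We make the usual idealization that this Landauer limit can be approached, because the controller's internal dynamics can be made fast~\cite{Parrondo}.
We do not charge for the clock.
The total heat per unit time, from sensing and updates together, is ${\dot Q}$, and the quantity we seek is
\begin{equation}\label{eq:goal}
\Lambda=\inf_{\rm controllers}\left(\langle c\rangle+{\dot Q}\right).
\end{equation}
Rescaling $c$ traces out the trade-off between performance and heat.

Controllers are required to be regular enough for this bookkeeping to make sense.
Inside each sensing interval, on occupied memory states, $p$ is positive and solves \eref{eq:FP} with locally square-integrable derivatives.
It is continuous in $L^1$ up to the ends of the interval, and $\langle F^2+(\partial_y\ln p)^2\rangle<\infty$.
The entropy is finite and obeys the standard balance ${\dot S}_t=-\int\sum_xJ_x\,\partial_y\ln\rho$.

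\section{Information}\label{sec:family}

\subsection{Convex information measures}

Let $\F_0$ be the cone of convex functions that are twice continuously differentiable on the closed simplex.
Let $\F$ consist of the functions $\Psi+\lambda\Phi_{\rm S}$ with $\Psi\in\F_0$ and $\lambda\ge0$, where $\Phi_{\rm S}(\pi)=\sum_x\pi_x\ln\pi_x$.
We extend each $\Phi$ to nonnegative vectors by $\Phi(\rho\pi)=\rho\Phi(\pi)$, and measure the controller's knowledge by
\begin{equation}
\Phi[p]=\int\Phi(p)\,\rmd y\,\rmd m=\langle\Phi(\pi)\rangle_t.
\end{equation}
By Jensen's inequality, no update can increase $\Phi[p]$.

During sensing, we have two exact balances, derived in \ref{app:balance}:
\begin{eqnarray}
{\dot Q}_t+{\dot S}_t=D\langle(F-\partial_y\ln\rho)^2\rangle_t+D\langle h\cdot z\rangle_t,\label{eq:balQ}\\
\frac{\rmd}{\rmd t}\Phi[p_t]=\langle\A\Phi\rangle_t.\label{eq:balPhi}
\end{eqnarray}
Here, with $H=\nabla^2\Phi(\pi)$,
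\begin{equation}\label{eq:A}
\fl \A\Phi(\pi,a,z)=D\,z\cdot H(b-z)-\ell_\Phi(\pi,a),\qquad \ell_\Phi(\pi,a)=-\nabla\Phi(\pi)\cdot L_a\pi.
\end{equation}
The heat is linear in the gain $z$, whereas the acquisition of knowledge is a concave quadratic that peaks at $z=b/2$.

The rate at which the system's dynamics erodes the controller's knowledge is ${\dot I}_\Phi=\langle\ell_\Phi\rangle$.
For $\Phi=\Phi_{\rm S}$, this is the information flow.
We also define
\begin{equation}\label{eq:R}
R_\Phi(\pi)=D\sup_z\,[z\cdot H(b-z)-h\cdot z],
\end{equation}
with the supremum taken over tangent vectors, $\sum_xz_x=0$.

\begin{theorem}\label{th:ineq}
For every $\Phi\in\F$, every controller satisfies
\begin{equation}\label{eq:family}
{\dot Q}\ge{\dot I}_\Phi-\langle R_\Phi\rangle.
\end{equation}
In particular, with the infimum taken over actions and interior points of $\Delta$,
\begin{equation}\label{eq:LPhi}
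\langle c\rangle+{\dot Q}\ge\Lambda_\Phi\equiv\inf_{\pi,a}\left[c_a\cdot\pi+\ell_\Phi(\pi,a)-R_\Phi(\pi)\right].
\end{equation}
\end{theorem}

\noindent\emph{Proof.}
Both $S$ and $\Phi[p]$ return to their initial values after a period.
Updates cannot decrease $Q+S$ or increase $\Phi[p]$.
Hence \eref{eq:balQ} and \eref{eq:balPhi} give
\begin{equation}\label{eq:two}
{\dot Q}\ge D\langle h\cdot z\rangle,\qquad\langle\A\Phi\rangle\ge0.
\end{equation}
By \eref{eq:R}, $Dh\cdot z-\A\Phi\ge\ell_\Phi-R_\Phi$ pointwise, and averaging proves the claim. $\square$

\subsection{Completeness}

The relations \eref{eq:two} involve the controller only through the joint distribution of $(\pi,a,z)$.
We call a compactly supported probability measure $\mu$ on such triples a \emph{design} if
\begin{equation}\label{eq:design}
\int\A\Phi\,\rmd\mu\ge0\qquad\mbox{for all }\Phi\in\F_0.
\end{equation}
A design is not assumed to come from any dynamics.

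\begin{theorem}\label{th:complete}
For every system, sensor and task as in \sref{sec:model},
\begin{equation}\label{eq:main}
\Lambda=\sup_{\Phi\in\F}\Lambda_\Phi=\inf_{{\rm designs}\ \mu}\int(c_a\cdot\pi+Dh\cdot z)\,\rmd\mu.
\end{equation}
The supremum may be restricted to $\F_0$.
The value $\Lambda$ is approached by periodic controllers that have a finite memory and harmonic forces, and that begin each period uncorrelated with the system.
\end{theorem}

Thus any bound $\langle c\rangle+{\dot Q}\ge{\rm const}$ that holds for all controllers is a consequence of \eref{eq:family}.
Moreover, the search over devices of unbounded complexity reduces to a pair of dual convex programs on the simplex.

The proof is in \ref{app:complete}.
The controller prepares a narrow pointer distribution across which the posterior has the slope $z$ prescribed by a design.
It senses for a short time, and then tries to restore the original joint distribution.
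Condition \eref{eq:design} says that, to leading order, no convex information measure has decreased.
By Blackwell's theorem, this is the condition under which the restoration can be done without looking at the system.
Most of the work lies in controlling the errors uniformly in $\Phi$, and in showing that the correlations needed to start the process have a negligible effect on its cost.

\subsection{Discussion}\label{sec:disc}

\subsubsection{The Shannon members.}
For $\Phi=\lambda\Phi_{\rm S}$ with $\lambda>0$, write $z=\pi g$.
The bracket in \eref{eq:R} becomes $(\lambda-1){\rm Cov}_\pi(h,g)-\lambda{\rm Var}_\pi g$, and \eref{eq:family} reads
\begin{equation}\label{eq:shannon}
{\dot Q}\ge\lambda{\dot I}_{\rm flow}-\frac{(\lambda-1)^2}{\lambda}{\dot I}_{\rm step},\qquad{\dot I}_{\rm step}=\frac D4\langle{\rm Var}_\pi h\rangle.
\end{equation}
Here ${\dot I}_{\rm step}$ is the transfer entropy rate conditioned only on the controller's present state~\cite{Allahverdyan,Hartich14}.
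The choice $\lambda=1$ recovers ${\dot Q}\ge{\dot I}_{\rm flow}$.
Optimizing over $\lambda$ gives ${\dot I}_{\rm flow}\le{\dot I}_{\rm step}$ and
\begin{equation}
{\dot Q}\ge2{\dot I}_{\rm step}-2\sqrt{{\dot I}_{\rm step}({\dot I}_{\rm step}-{\dot I}_{\rm flow})}.
\end{equation}
This is one branch of a relation known as an equality for two-variable linear models~\cite{Hartich16,Matsumoto}.

\subsubsection{Connection with optimal control.}
If $H$ is positive definite on the tangent space, the maximizer in \eref{eq:R} is $z=(b-H^{-1}h)/2$, with $h$ projected onto that space.
Then
\begin{equation}\label{eq:Rexp}
R_\Phi=\frac D4\left(b\cdot Hb-2\,{\rm Var}_\pi h+h\cdot H^{-1}h\right).
\end{equation}
With the first term alone, \eref{eq:LPhi} is the ordinary Bellman inequality of partially observed control, and $-\Phi$ plays the role of the value function.
The other two terms account for the entire thermodynamic cost of the controller.

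\subsubsection{The definition of heat.}
If $h$ is counted as a force, \eref{eq:heat} is replaced by $\int\sum_x(h_x+F)J_x$.
The right side of \eref{eq:balQ} then becomes
\[
D\langle(h\cdot\pi+F-\partial_y\ln\rho)^2\rangle_t+D\langle h\cdot(b-z)\rangle_t.
\]
Since $\A\Phi$ is invariant under $z\to b-z$, both theorems survive with the same value of $\Lambda$.
In the construction, one uses the gain $b-z$ and subtracts the constant $h\cdot\pi$ from the trapping force.

\section{Energetics of filtering and cooling}\label{sec:app}

\subsection{Binary signal}

Let $x=\pm1$ flip at the rate $\kappa/2$, whatever the action, and let $h(x)=x$.
We parametrize the posterior by its mean $s\in[-1,1]$ and put ${\bar c}(s)=\min_ac_a\cdot\pi$.
For a zero-mean distribution $\nu$ of $s$, whose absolutely continuous part has density $\nu'$, define
\begin{equation}
j(s)=\kappa\int_{(s,1]}s'\,\rmd\nu(s'),\qquad\chi(s)=\frac{4j(s)}{D(1-s^2)^2\nu'(s)},
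\end{equation}
with $\chi=0$ where $j=0$.

\begin{corollary}
For this signal and any task,
\begin{equation}\label{eq:binary}
\Lambda=\inf_\nu\left[\int{\bar c}\,\rmd\nu+\int_{-1}^1\frac{j(s)}{1-s^2}\,\frac{2}{1+\sqrt{1-\chi(s)}}\,\rmd s\right],
\end{equation}
where $\nu$ ranges over zero-mean distributions with $\chi\le1$ almost everywhere.
\end{corollary}

\noindent\emph{Proof.}
In the coordinate $s$, we have $b=1-s^2$, $h\cdot z=z$ and $\A\Phi=Dz(b-z)\Phi''-\kappa s\Phi'$.
By concavity in $z$, we may replace $z$ by its conditional mean given $s$.
Linear $\Phi$ in \eref{eq:design} force the marginal $\nu$ to have zero mean.
Then $j\ge0$ and $\int\kappa s\Phi'\rmd\nu=\int j\Phi''\rmd s$.
Because $\Phi''$ is an arbitrary nonnegative continuous function, \eref{eq:design} becomes the inequality of measures $Dz(b-z)\,\rmd\nu\ge j\,\rmd s$.
It can be satisfied exactly when $\chi\le1$.
Its smallest solution is $z=b(1-\sqrt{1-\chi})/2$ on the absolutely continuous part and $z=0$ on the singular part.
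Inserting this in \eref{eq:main} gives \eref{eq:binary}. $\square$

Without its last factor, the second integral in \eref{eq:binary} is the information flow.
Each level of confidence therefore pays between one and two times its Landauer cost, according to the fraction $\chi(s)$ of the sensor's capacity that it uses.

This example also shows that the non-Shannon inequalities are needed.
Take the task of guessing $x$, with ${\bar c}(s)=\beta(1-|s|)/2$.
We claim that for all $\beta,\kappa,D>0$,
\begin{equation}\label{eq:gap}
\sup_{\lambda>0}\Lambda_{\lambda\Phi_{\rm S}}<\Lambda.
\end{equation}
Indeed, $\Lambda_{\lambda\Phi_{\rm S}}$ is the minimum over $s$ of the even function
\begin{equation}\label{eq:fl}
{\bar c}(s)+\lambda\kappa s\,{\rm artanh}\,s-\frac{(\lambda-1)^2}{4\lambda}D(1-s^2).
\end{equation}
This minimum is upper semicontinuous in $\lambda$ and tends to $-\infty$ as $\lambda\to0$ or $\infty$, so a best $\lambda$ exists.
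On $[0,1)$, the function \eref{eq:fl} is strictly convex, initially decreasing and unbounded.
It therefore has a unique minimizer $s_0\in(0,1)$.
Add to $\lambda\Phi_{\rm S}$ a term $\epsilon\Psi$, where $\Psi\in\F_0$ equals $|s|$ for $|s|\ge s_0/2$.
In that region \eref{eq:fl} increases by $\epsilon\kappa|s|$.
Elsewhere it changes by $O(\epsilon)$ and started strictly above its minimum.
For small $\epsilon$ the bound strictly improves, which proves \eref{eq:gap}.

\subsection{Optimal filter}

Now let the signal be any irreducible chain, with $L$ independent of the action.
The controller announces a forecast $a\in\Delta$ and incurs the error ${\mathcal E}=\langle|e_x-a|^2\rangle$, where $e_x$ is the $x$-th unit vector.

The best forecast from the entire past of the raw signal $Dh(x_t)+\xi_t$ is given by the Wonham filter~\cite{Wonham},
\begin{equation}\label{eq:wonham}
\rmd\pi_t=L\pi_t\,\rmd t+\sqrt{D/2}\;b(\pi_t)\,\rmd W_t,
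\end{equation}
where $W_t$ is the innovation Brownian motion.
For an irreducible finite chain, the law of $\pi_t$ converges from every initial condition to a unique stationary law $\nu^*$~\cite{Kunita,BCL}.
The filter's error and the transfer entropy rate to the raw signal~\cite{Duncan} are
\begin{equation}
{\mathcal E}^*=\int(1-|\pi|^2)\,\rmd\nu^*,\qquad{\dot I}_{\rm x\to y}=\frac D4\int{\rm Var}_\pi h\;\rmd\nu^*.
\end{equation}

\begin{theorem}\label{th:filter}
In this setting, every controller has ${\mathcal E}\ge{\mathcal E}^*$, and
\begin{equation}
\lim_{\epsilon\downarrow0}\;\inf\{{\dot Q}:{\mathcal E}\le{\mathcal E}^*+\epsilon\}=2{\dot I}_{\rm x\to y}.
\end{equation}
\end{theorem}

The proof is in \ref{app:filter}.
The factor of two was known as a lower bound when the memory is an exact sufficient statistic~\cite{Hartich16,Matsumoto}.
Theorem~\ref{th:filter} adds that no sequence of approximate filters can evade it, and that clocked controllers approach it for every such signal.

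\subsection{Feedback cooling}\label{sec:cool}

We finally return to the model of~\cite{HS} and restore $T$, keeping $k_{\rm B}=1$.
We allow the particle, of mass $M$, to move in any smooth potential $V(X)$ on a ring:
\begin{equation}\label{eq:cool}
\eqalign{
{\dot X}=v,\qquad M{\dot v}=-\gamma v-V'(X)+f_t(y,m)+\xi^v_t,\\
\tau{\dot y}=v+F_t(y,m)+\xi^y_t.}
\end{equation}
The independent white noises have intensities $2\gamma T$ and $\sigma^2=2\tau T$.
This corresponds to $D=T/\tau$ and $h=v/T$, with $F/T$ in place of $F$.
The model of~\cite{HS} has constant $V$, $F=-y$ and linear $f$.
Here $F$, $f$ and the updates are arbitrary.

The state space is now continuous, so theorem~\ref{th:complete} does not apply, and we argue directly.
Put $\tau_{\rm v}=M/\gamma$, $\SNR=2T/(\gamma\sigma^2)$ and $\theta=T_{\rm kin}/T=M\langle v^2\rangle/T$, and let
\begin{equation}
u_\pm(\theta)=\frac12\left(\theta\,\SNR\pm\sqrt{\theta^2\SNR^2-4(1-\theta)\SNR}\right).
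\end{equation}

\begin{theorem}\label{th:cool}
Consider any controller for \eref{eq:cool} whose density is smooth and positive during sensing, and decays fast enough for the integrations by parts in the entropy balances.
Then
\begin{equation}\label{eq:coolbound}
\theta\ge\theta^*=\frac2{1+\sqrt{1+\SNR}},\qquad{\dot Q}\ge\frac T{\tau_{\rm v}}\,u_-(\theta).
\end{equation}
Conversely, for each $\theta\in[\theta^*,1)$, the autonomous controller $F=-ky$, $f=-\gamma u_+(\theta)ky$ has $T_{\rm kin}\to\theta T$ and ${\dot Q}\to Tu_-(\theta)/\tau_{\rm v}$ as $k\to\infty$.
\end{theorem}

The proof is in \ref{app:cool}.
For $\theta<1$, the bound is strictly stronger than the entropy pumping bound ${\dot Q}\ge(T/\tau_{\rm v})(1/\theta-1)$ of~\cite{HS,Dechant}, to which it reduces as $\SNR\to\infty$.

At $\theta^*$, the temperature reached with the Kalman-Bucy filter, the least heat is $(T/\tau_{\rm v})(\sqrt{1+\SNR}-1)$.
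This is $2T$ times the transfer entropy rate computed in~\cite{HS}.
Since ${\dot W}_{\rm ext}=T(1-\theta)/\tau_{\rm v}$, the best efficiency at maximum power is
\begin{equation}
\frac{{\dot W}_{\rm ext}}{\dot Q}=\frac1{1+\sqrt{1+\SNR}}.
\end{equation}
The function $u_-$ has a square-root singularity at $\theta^*$.
Raising the temperature by $\epsilon$ therefore saves heat of order $\sqrt\epsilon$, and maximal cooling is never optimal once the controller's heat has a price.

\section{Summary}

For a finite-state system observed through a thermal pointer, the least heat of feedback is fixed by a family of second-law-like inequalities, one for each convex function of the posterior.
The information flow gives one member, and the Shannon members together do not suffice in general.
The family yields an explicit cost functional for a binary signal and the price of $2k_{\rm B}T$ per nat for optimal filtering.
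In feedback cooling, the Shannon members turn out to be enough.

The general construction relies on a free clock and ideal updates.
We have shown that autonomous controllers approach the minimum only in the cooling model.
Completeness for continuous state spaces and for sensors with discrete jumps remains open.

\appendix

\section{Balance equations}\label{app:balance}

Since $\partial_yp=\rho z+\pi\partial_y\rho$, the current in \eref{eq:FP} is
\begin{equation}\label{eq:J}
J=D\rho\,[\,b-z+(h\cdot\pi+F-\partial_y\ln\rho)\,\pi\,].
\end{equation}
Hence ${\dot S}_t=-D\langle(h\cdot\pi+F-\partial_y\ln\rho)\partial_y\ln\rho\rangle_t$.
Adding \eref{eq:heat} gives $D\langle(F-\partial_y\ln\rho)^2\rangle_t-D\int(h\cdot\pi)\,\partial_y\rho$, and one integration by parts yields \eref{eq:balQ}.

By homogeneity, $\nabla^2\Phi(p)=H/\rho$ and $H\pi=0$.
The chain rule and \eref{eq:J} then give the pointwise identity
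\begin{equation}\label{eq:local}
\fl\partial_t\Phi(p)+\partial_y[\nabla\Phi(p)\cdot J]=\nabla\Phi(p)\cdot L_ap+\partial_yp\cdot\nabla^2\Phi(p)J=\rho\,\A\Phi.
\end{equation}
For $\Phi\in\F$, the components of $\nabla\Phi$ are $O(1+|\ln\pi_x|)$, so the flux $\nabla\Phi\cdot J$ is integrable by the Cauchy-Schwarz inequality.
The term $z\cdot H(b-z)$ is $O(1+\sum_xz_x^2/\pi_x)$, and $\sum_xz_x^2/\pi_x={\rm Var}_\pi(\partial_y\ln p)$ has a finite mean.
Finally, $\ell_\Phi$ is bounded below.
We may therefore integrate \eref{eq:local} against cutoffs in $y$ that increase to one.
This proves \eref{eq:balPhi} in integrated form, and shows that ${\dot I}_\Phi$ is finite.

For a sensing interval of length $\delta$ with initial density $p$, define its cost as
\begin{equation}
\C(p)=\int_0^\delta(\langle c\rangle_t+{\dot Q}_t+{\dot S}_t)\,\rmd t.
\end{equation}
We allow any total mass $\|p\|_1$, and $\C$ is homogeneous of degree one.
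The two balances imply
\begin{equation}\label{eq:interval}
\C(p)\ge\Lambda_\Phi\,\delta\,\|p\|_1+\Phi[p_\delta]-\Phi[p].
\end{equation}
With ideal updates, the heat plus the task cost of a period equals the sum of the costs $\C$ of its sensing intervals.

\section{Proof of completeness}\label{app:complete}

Let $\Lambda_0=\sup_{\Phi\in\F_0}\Lambda_\Phi$.
By theorem~\ref{th:ineq}, $\Lambda_0\le\sup_\F\Lambda_\Phi\le\Lambda$.
For $\Phi\in\F_0$, the inequality $c_a\cdot\pi+Dh\cdot z\ge\Lambda_\Phi+\A\Phi$ extends by continuity to the closed simplex, so every design costs at least $\Lambda_0$.
It remains to construct designs and controllers whose costs approach $\Lambda_0$.

The number $\Lambda_0$ is finite.
It is bounded below using $\Phi_0(\pi)=|\pi|^2$, and above using the design with a fixed action, its stationary distribution and $z=0$.

In what follows, $C$ denotes constants that depend only on the system, sensor and task, and $\|\Phi\|$ is the supremum of $|\Phi|$ on $\Delta$.
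Convexity and homogeneity give $\partial_x\Phi(p)\le\Phi(e_x)$ and $p_x\partial_x\Phi(p)\ge\Phi(p)-\Phi(p-p_xe_x)$, where $\partial_x=\partial/\partial p_x$.
Hence
\begin{equation}\label{eq:grad}
|\partial_x\Phi(p)|\le2\|\Phi\|\,\rho/p_x.
\end{equation}

\subsection{A nearly optimal design}

Fix $\eta\in(0,1)$.
For $\Phi\in\F_0$, the Hessian of $\Phi+\eta\Phi_0$ is at least $2\eta$ on the tangent space.
The function
\[
c_a\cdot\pi+Dh\cdot z-\A(\Phi+\eta\Phi_0)
\]
is minimized over $z$ at $(b-H^{-1}h)/2$, which lies in a ball whose radius depends on $\eta$ but not on $\Phi$.
On the compact set of triples with $z$ in that ball, its minimum is $\Lambda_{\Phi+\eta\Phi_0}\le\Lambda_0$.

Its integral is affine in $\Phi$ and in the measure $\mu$, and the probability measures on this set form a weakly compact convex set.
The minimax theorem~\cite{Sion} therefore provides one $\mu$ for which the integral is at most $\Lambda_0$ for all $\Phi\in\F_0$.
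Scaling $\Phi$ shows that $\mu$ is a design.
Taking $\Phi=0$ and using $\A\Phi_0\le C$ gives
\begin{equation}\label{eq:mucost}
\int(c_a\cdot\pi+Dh\cdot z)\,\rmd\mu\le\Lambda_0+C\eta.
\end{equation}
This proves the assertion about designs.

Every design puts little weight near the boundary of $\Delta$.
To see this, take $\Psi_s=-\sum_x\ln(\pi_x+s)$ with $s>0$.
Using $|b_x|\le C\pi_x$ and $z_x(b_x-z_x)\le(b_x^2-z_x^2)/2$, we find
\[
\A\Psi_s\le C-w_{\min}\sum_{x'\to x}\frac{\pi_{x'}}{\pi_x+s}-\frac D2\sum_x\frac{z_x^2}{(\pi_x+s)^2},
\]
where $w_{\min}>0$ is the smallest allowed rate.
Insert this in \eref{eq:design} and let $s\downarrow0$.
At a boundary point, some edge leads from an occupied state to an empty one, so the boundary has measure zero.
Moreover,
\begin{equation}\label{eq:moment}
\int(\Gamma+|g|^2)\,\rmd\mu\le C,\qquad\Gamma=\sum_{x'\to x}\frac{\pi_{x'}}{\pi_x},\qquad g_x=\frac{z_x}{\pi_x}.
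\end{equation}
The graph contains a cycle, so $\Gamma\ge1$.
Following paths from the most probable state gives $\min_x\pi_x\ge\Gamma^{-n}/n$.
By Jensen's inequality,
\begin{equation}\label{eq:alpha}
\int\min_x\pi_x\,\rmd\mu\ge2\alpha
\end{equation}
for a constant $\alpha>0$ independent of $\eta$.

\subsection{One sensing interval}

\begin{lemma}\label{lem:stroke}
For every $r>0$, there are a finite memory, a probability density $P$, and a sensing interval of length $\delta\le1$ with harmonic forces and propagator $U$, such that
\begin{eqnarray}
\C(P)\le(\Lambda_0+C\eta)\,\delta,\label{eq:s1}\\
\Phi[UP]\ge\Phi[P]-r\delta\|\Phi\|\quad\mbox{for all continuous convex }\Phi,\label{eq:s2}\\
\int\min_xP_x\,\rmd y\,\rmd m\ge\alpha.\label{eq:s3}
\end{eqnarray}
For each $x$ and $m$, $P$ is Gaussian in $y$.
\end{lemma}

\noindent\emph{Proof.}
Since $\F_0$ is uniformly dense in the continuous convex functions, it suffices to prove \eref{eq:s2} on $\F_0$.
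Let $\epsilon\in(0,1)$.

\emph{(i) A Gaussian state for each triple.}
Given $(\pi,a,z)$ with $\pi$ interior, set $\varsigma=\epsilon/(1+|g|)$ and $N=(\epsilon^2I-\varsigma^2gg^{\rm T})^{1/2}$.
Draw $x$ from $\pi$.
Given $x$, draw $y$ from the normal law with mean $\varsigma^2g_x$ and variance $\varsigma^2$.
Independently, draw an auxiliary memory $\zeta\in\mathbb{R}^n$ from the normal law with mean $Ne_x$ and covariance $I$.
The joint density is
\begin{equation}
\pi_x\,\rme^{\psi_x}\phi(y,\zeta),\qquad\psi_x=g_xy+(N\zeta)_x-\epsilon^2/2,
\end{equation}
where $\phi$ is the corresponding centred Gaussian density.
Under $\phi$, the vector $\psi$ has covariance $\varsigma^2gg^{\rm T}+N^2=\epsilon^2I$.
The purpose of $\zeta$ is to make the law of $\psi$ the same for all triples.
Thus
\begin{equation}
\Phi_\epsilon(p)={\rm E}_\phi\,\Phi(p\,\rme^\psi)
\end{equation}
is a single function, and it belongs to $\F_0$ by differentiation under the expectation.

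\emph{(ii) Initial rates.}
Apply the action $a$ and the force $F=-y/\varsigma^2$.
The actual posterior $\pi'$ is the normalization of $q=\pi\rme^\psi$, and $\langle\|\pi'-\pi\|_1\rangle_0\le2{\rm E}_\phi\|q-\pi\|_1\le C\epsilon$.
We have $\partial_y\ln\rho=F+\pi'\cdot g$ and $\partial_y\pi'=\pi'(g-\pi'\cdot g)$.
Since $\pi\cdot g=0$, the initial cost rate is, by \eref{eq:balQ},
\begin{equation}\label{eq:rate1}
\fl c_a\cdot\pi+D\langle(\pi'\cdot g)^2+{\rm Cov}_{\pi'}(h,g)\rangle_0\le c_a\cdot\pi+Dh\cdot z+C\epsilon(1+|g|^2).
\end{equation}
By \eref{eq:local} and homogeneity, the initial rate of change of $\Phi[p]$ is
\[
{\mathcal B}\Phi={\rm E}_\phi\left[\nabla\Phi(q)\cdot L_aq+D\,(qg)\cdot\nabla^2\Phi(q)\,(q(h-g))\right].
\]
Its second term is exactly the second-order term of $\A\Phi_\epsilon(\pi,a,z)$.
Comparing the first-order terms, we obtain
\[
{\mathcal B}\Phi-\A\Phi_\epsilon={\rm E}_\phi\sum_{x'\to x}w_a(x|x')\,\pi_{x'}\,(\rme^{\psi_{x'}}-\rme^{\psi_x})\,\partial_x\Phi(q).
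\]
By \eref{eq:grad}, $|\partial_x\Phi(q)|\le2\|\Phi\|\rme^{2|\psi|}/\pi_x$, and so
\begin{equation}\label{eq:rate2}
|{\mathcal B}\Phi-\A\Phi_\epsilon|\le C\epsilon\,\Gamma\,\|\Phi\|.
\end{equation}

\emph{(iii) Finitely many triples.}
In the variables $\ln p_x$, the function $\Phi_\epsilon$ is a Gaussian convolution.
Its derivatives up to third order in these variables are therefore bounded on $\Delta$ by $C_\epsilon\|\Phi\|$.
Consequently, the functions $\A\Phi_\epsilon$ with $\|\Phi\|\le1$ are equicontinuous on compact sets of interior triples, and are dominated by the integrable function $C_\epsilon(\Gamma+|g|^2)$.

Move the mass of $\mu$ outside a large compact set of interior triples to one fixed triple.
Divide that set into small cells, and concentrate the mass of each cell at one of its points.
Because $\int\A\Phi_\epsilon\rmd\mu\ge0$, we obtain a finitely supported $\mu'$ with $\int\A\Phi_\epsilon\rmd\mu'\ge-\epsilon\|\Phi\|$ for all $\Phi\in\F_0$.
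We can also ensure that the integrals in \eref{eq:mucost}, \eref{eq:moment} and \eref{eq:alpha} change by at most $\epsilon$.

Let the memory hold $\zeta$ and the index of a triple drawn from $\mu'$, and let $P$ be the resulting density.
By \eref{eq:rate1} and \eref{eq:rate2}, its initial cost rate is at most $\Lambda_0+C\eta+C\epsilon$, and the initial rate of $\Phi[p]$ is at least $-C\epsilon\|\Phi\|$.
Also $\int\min_xP_x\ge2\alpha-C\epsilon$.
Fix $\epsilon$ so that $C\epsilon\le\min(\eta,r/3,\alpha)$.

\emph{(iv) A finite time.}
Let ${\mathcal L}$ be the operator on the right of \eref{eq:FP} and $U_t=\rme^{t{\mathcal L}}$.
Then
\[
U_\delta P-P-\delta{\mathcal L}P=\int_0^\delta(\delta-t)\,U_t{\mathcal L}^2P\,\rmd t.
\]
Here ${\mathcal L}^2P$ is a finite sum of Gaussians times polynomials.
Since the drift is harmonic plus a bounded term, $U_t$ is bounded for $t\le1$ on $L^1$ with any weight $\rme^{C'(|y|+|\zeta|)}$.
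The remainder is therefore $O(\delta^2)$ in each such norm.

By convexity, $\Phi[U_\delta P]\ge\Phi[P]+\int\nabla\Phi(P)\cdot(U_\delta P-P)$.
By \eref{eq:grad}, $\nabla\Phi(P)$ is bounded by $\|\Phi\|$ times a fixed multiple of such a weight.
Hence $\Phi[U_\delta P]-\Phi[P]\ge-[r\delta/3+O(\delta^2)]\|\Phi\|$, uniformly in $\Phi$.
The same expansion, with $\Delta S\le-\int(\rho_\delta-\rho_0)\ln\rho_0$, bounds $\C(P)$ by $\delta$ times its initial rate plus $O(\delta^2)$.
For small $\delta$, \eref{eq:s1} holds, and \eref{eq:s2} holds with $2r/3$ in place of $r$.

\emph{(v) A finite memory.}
Replace $\zeta$ by its cell in a finite partition of $\mathbb{R}^n$.
This commutes with $U=U_\delta$, since $\zeta$ does not enter the dynamics.
Along nested partitions that generate the Borel sets, the initial and final posteriors converge almost surely to their original, interior values, by martingale convergence.
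Convex functions with $\|\Phi\|\le1$ are equicontinuous at interior points, so $\Phi[P]$ and $\Phi[UP]$ converge uniformly in $\Phi$.
The conditional entropies of $y$ given $m$ converge too, and the other terms of $\C(P)$ are unchanged.
The integral in \eref{eq:s3} can only increase.
A sufficiently fine partition proves the lemma. $\square$

\subsection{Restoring the initial state}

We use the Blackwell-Sherman-Stein theorem~\cite{Blackwell} in the following form.
Let $(p_x)$ and $(p'_x)$ be two $n$-tuples of finite measures on standard Borel spaces.
If $\Phi[p]\ge\Phi[p']$ for every continuous convex $\Phi$, then a single stochastic kernel maps $p_x$ to $p'_x$ for all $x$.

\begin{lemma}\label{lem:restore}
There is a substochastic kernel $K$ on $(y,m)$, independent of $x$, with $KUP\le P$ and $\|P-KUP\|_1\le nr\delta$.
\end{lemma}

\noindent\emph{Proof.}
Adjoin to $P$ one extra controller state carrying the vector $r\delta{\bf 1}$, where ${\bf 1}=(1,\dots,1)$.
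Adjoin to $UP$ $n$ extra states carrying the vectors $d_xe_x$, with $d_x=r\delta+\int(P-UP)_x$.
Taking $\Phi=-\pi_x$ in \eref{eq:s2} shows that $d_x\ge0$.

The two enlarged densities agree on linear functions.
To compare them on a convex $\Phi$, we may thus subtract a linear function and assume that $\Phi(e_x)=0$ for all $x$.
Then $\Phi\le0$, and at a minimizer $\pi_0\in\Delta$,
\[
\Phi({\bf 1})\le\Phi(\pi_0)+\Phi({\bf 1}-\pi_0)\le-\|\Phi\|.
\]
Now \eref{eq:s2} gives $\Phi[UP]\ge\Phi[P]+r\delta\,\Phi({\bf 1})$, which is Blackwell's condition for the enlarged densities.
Restrict the resulting kernel to the original states.
Its output is at most $P$, and it loses at most the mass $nr\delta$ of the extra state. $\square$

The extra states serve only to prove that $K$ exists, and the controller does not use them.

\subsection{The periodic controller}

A period consists of $k_*$ sensing intervals and has length $t=k_*\delta$.
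At its start, the controller draws $(y,m)$ from the density $\hat\rho\propto\min_xP_x$, independently of everything else.
It then alternates $U$ and $K$.
With the probability that $K$ loses, it enters an idle memory state and remains there until the period ends.

In the idle state the action is fixed, $F=-y$, and $y$ is redrawn from the standard normal law at every update.
The heat of an idle interval is $-\Delta\langle y^2/2\rangle+D\int\langle hy\rangle_{t'}\rmd t'$, and the standard normal law maximizes $S-\langle y^2/2\rangle$.
An idle interval therefore costs at most $C\delta$ per unit mass.

The system's state at the starts of periods is a finite Markov chain.
Let $p^0$ be a stationary law of this chain, and define
\[
G_0=\alpha\,p^0\hat\rho,\qquad G_{k+1}=KUG_k,\qquad B_k=P-G_k.
\]
By \eref{eq:s3}, $G_0\le P$.
Lemma~\ref{lem:restore} then gives $G_k\le P$ and $\alpha-nrt\le\|G_k\|_1\le\alpha$ for $k\le k_*$.
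The true density at the start of interval $k$ is $G_k/\alpha$, together with an idle part of mass at most $nrt/\alpha$.
All these densities are dominated by Gaussians.
Their evolutions are thus regular in the sense of \sref{sec:model}, by parabolic smoothing and the standard entropy estimate.

We know the cost of $P=G_k+B_k$ and want an upper bound for the part $G_k$.
We obtain it by applying the lower bound \eref{eq:interval} to the part $B_k$.
Choose $\Phi\in\F_0$ with $\Lambda_\Phi\ge\Lambda_0-\eta$.
We have
\begin{equation}\label{eq:Bk}
B_{k+1}=KUB_k+(P-KUP).
\end{equation}
Both the mass lost by $K$ and the mass added by the last term are at most $nr\delta$.
Subadditivity of $\Phi$ gives $\Phi[B_{k+1}]\le\Phi[UB_k]+2nr\delta\|\Phi\|$.
Summing \eref{eq:interval} over $k=0,\dots,k_*-1$, we find
\begin{equation}\label{eq:sumB}
\sum_k\C(B_k)\ge(\Lambda_0-\eta)\,\delta\sum_k\|B_k\|_1-2\|\Phi\|(1+nrt).
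\end{equation}

The cost $\C$ is additive except for the entropy of mixing, ${\mathcal M}(G,B)=S(G)+S(B)-S(G+B)$:
\begin{equation}\label{eq:split}
\C(G_k)+\C(B_k)=\C(P)+{\mathcal M}(UG_k,UB_k)-{\mathcal M}(G_k,B_k).
\end{equation}
The quantity ${\mathcal M}$ is the integral of a nonnegative, concave, homogeneous function of the two controller densities, and is at most $\ln2$ times their total mass.
It cannot decrease under a stochastic kernel or when mass is added.
By \eref{eq:Bk},
\[
{\mathcal M}(G_{k+1},B_{k+1})\ge{\mathcal M}(UG_k,UB_k)-nr\delta\ln2.
\]
The mixing terms in \eref{eq:split} therefore sum to at most $(1+nrt)\ln2$.

Combining this with \eref{eq:s1}, \eref{eq:sumB} and $\|B_k\|_1=1-\|G_k\|_1$ gives
\[
\sum_k\C(G_k)\le\Lambda_0\,\delta\sum_k\|G_k\|_1+C\eta t+(1+nrt)(\ln2+2\|\Phi\|).
\]
Divide by $\alpha t$ and add the idle cost.
With ideal updates,
\begin{equation}
\langle c\rangle+{\dot Q}\le\Lambda_0+C\left[\eta+rt+\frac{(1+rt)(1+\|\Phi\|)}t\right].
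\end{equation}
The function $\Phi$ depends only on $\eta$.
Put $t_0=(1+\|\Phi\|)/\eta$, apply lemma~\ref{lem:stroke} with $r=\eta/(t_0+1)$, and choose $k_*$ so that $t_0\le t\le t_0+1$.
The right side is then at most $\Lambda_0+C\eta$.
Since $\eta$ was arbitrary, $\Lambda\le\Lambda_0$, which completes the proof of theorem~\ref{th:complete}. $\square$

\section{Cost of the optimal filter}\label{app:filter}

The generator $\A^*$ of \eref{eq:wonham} is $\A$ evaluated at $z=b/2$, and $\A\Phi\le\A^*\Phi$ for convex $\Phi$.
Note also that $c_a\cdot\pi=1-|\pi|^2+|a-\pi|^2$ for the squared error.

\emph{Upper bound.}
Take $\pi$ distributed as $\nu^*$, with $a=\pi$ and $z=b/2$.
This is a design, because $\nu^*$ is stationary.
For the task $\beta|e_x-a|^2$ it costs $\beta{\mathcal E}^*+2{\dot I}_{\rm x\to y}$.
Theorem~\ref{th:complete} provides controllers with
\[
\beta({\mathcal E}-{\mathcal E}^*)+{\dot Q}\le2{\dot I}_{\rm x\to y}+1/\beta.
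\]
The heat is bounded below by a constant, since ${\dot Q}\ge{\dot I}_{\rm flow}$, and we show next that ${\mathcal E}\ge{\mathcal E}^*$.
Letting $\beta\to\infty$ gives ${\mathcal E}\to{\mathcal E}^*$ and $\limsup{\dot Q}\le2{\dot I}_{\rm x\to y}$.

\emph{Lower bound.}
Let $\nu$ be the time-averaged law of a controller's posterior.
By \eref{eq:two}, $\int\A^*\Phi\,\rmd\nu\ge0$ for all $\Phi\in\F_0$.
It\^o's formula for the homogeneous extension gives
\[
\rme^{t\A^*}\Phi(\pi)={\rm E}\,\Phi(Z_t\pi),\qquad\rmd Z_t=LZ_t\,\rmd t+\sqrt{D/2}\;{\rm diag}(h)Z_t\,\rmd W_t,
\]
with $Z_0=I$.
The matrix $Z_t$ is nonnegative and has all moments, and its diagonal entries are at least $\rme^{-Ct-C|W_t|}$.
The semigroup therefore preserves $\F_0$.
It follows that $\int\rme^{t\A^*}\Phi\,\rmd\nu$ is nondecreasing in $t$, so
\begin{equation}\label{eq:order}
\int\Phi\,\rmd\nu\le\int\Phi\,\rmd\nu^*\qquad\mbox{for all }\Phi\in\F_0.
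\end{equation}
With $\Phi=\Phi_0$, this gives ${\mathcal E}\ge1-\int\Phi_0\,\rmd\nu\ge{\mathcal E}^*$.

Now take controllers with ${\mathcal E}\to{\mathcal E}^*$, so that $\int\Phi_0\,\rmd\nu\to\int\Phi_0\,\rmd\nu^*$.
For any smooth $f$, the functions $\Phi_0\pm\epsilon f$ are convex when $\epsilon$ is small.
Inserting them in \eref{eq:order} shows that $\nu\to\nu^*$ weakly.
Hence ${\dot I}_{\rm step}\to{\dot I}_{\rm x\to y}$.
The function
\[
\ell_{\Phi_{\rm S}}=\sum_{x'\to x}w(x|x')\,\pi_{x'}\ln(\pi_{x'}/\pi_x)
\]
is lower semicontinuous and bounded below, so $\liminf{\dot I}_{\rm flow}\ge\int\ell_{\Phi_{\rm S}}\rmd\nu^*$.

This last integral equals ${\dot I}_{\rm x\to y}$, a known identity~\cite{MZ}.
To verify it, apply $\int\A^*\Phi\,\rmd\nu^*=0$ to $\sum_x(\pi_x+s)\ln(\pi_x+s)$ and let $s\downarrow0$.
The integrands are dominated by $C\Gamma$, which is integrable by \eref{eq:moment}.
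Finally, \eref{eq:shannon} yields $\liminf{\dot Q}\ge(2-1/\lambda){\dot I}_{\rm x\to y}$, and $\lambda\to\infty$ proves theorem~\ref{th:filter}. $\square$

\section{Cost of cooling}\label{app:cool}

\emph{Lower bound.}
Let $g=\partial_y\ln p(X,v|y,m)$, which has zero conditional mean.
Repeat \ref{app:balance} with $\Phi=\Phi_{\rm S}$ and with integrals over $(X,v)$ in place of sums.
The relations \eref{eq:two} become
\begin{equation}\label{eq:cooltwo}
{\dot Q}/T\ge D\langle hg\rangle,\qquad{\dot I}_{\rm flow}\le D\langle hg\rangle-D\langle g^2\rangle.
\end{equation}
Here ${\dot I}_{\rm flow}$ is the rate at which the particle's dynamics increases its conditional entropy.
The forces $V'$ and $f$ preserve phase-space volume, so only friction and noise contribute~\cite{Dechant}:
\[
\tau_{\rm v}{\dot I}_{\rm flow}=\frac TM\langle(\partial_v\ln p)^2\rangle-1\ge\frac1\theta-1.
\]
The last step is the Cauchy-Schwarz inequality applied to $\langle v\,\partial_v\ln p\rangle=-1$.

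Put $u=\tau_{\rm v}D\langle hg\rangle$.
Since $\tau_{\rm v}D\langle h^2\rangle=\theta\,\SNR$, the Cauchy-Schwarz inequality also gives $\tau_{\rm v}D\langle g^2\rangle\ge u^2/(\theta\,\SNR)$.
The second relation in \eref{eq:cooltwo} then implies
\begin{equation}\label{eq:quad}
u^2-\theta\,\SNR\,u+(1-\theta)\,\SNR\le0.
\end{equation}
The discriminant must be nonnegative, which means $\theta\ge\theta^*$.
Moreover $u\ge u_-(\theta)$, and the first relation in \eref{eq:cooltwo} gives \eref{eq:coolbound}.

\emph{Attainment.}
Write $Y=ky$ and $\tau'=\tau/k$, and let $f=-\gamma u_+Y$ with a fixed gain $u_+>0$.
Then $\tau'{\dot Y}=v-Y+\xi^y$.
The pair $(v,Y)$ is a stable linear system driven by noise and by the bounded force $V'$, and $X$ lives on a ring.
A steady state with finite moments therefore exists, and in it $\langle vV'\rangle=0$.

Let $\theta_k=M\langle v^2\rangle/T$ and $\vartheta_k=M\langle vY\rangle/T$.
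Stationarity of $\langle Y^2\rangle$, $\langle v^2\rangle$ and $\langle vY\rangle$ gives
\begin{equation}
\eqalign{
\langle Y^2\rangle=\langle vY\rangle+kT,\qquad\theta_k+u_+\vartheta_k=1,\\
\theta_k-\vartheta_k=\frac{u_+}{\SNR}+\frac{\tau'}{\tau_{\rm v}}(1+u_+)\vartheta_k+\frac{\tau'}T\langle YV'\rangle.}
\end{equation}
Because $\vartheta_k\le1/u_+$, we have $\langle Y^2\rangle=O(k)$ and $\tau'\langle YV'\rangle=O(k^{-1/2})$.
Hence $(\theta_k,\vartheta_k)$ converges to the unique solution of
\[
\theta_\infty+u_+\vartheta_\infty=1,\qquad\theta_\infty-\vartheta_\infty=u_+/\SNR.
\]
For $u_+=u_+(\theta)$, the identities $u_++u_-=\theta\,\SNR$ and $u_+u_-=(1-\theta)\SNR$ show that this solution is $\theta_\infty=\theta$, $\vartheta_\infty=u_-/\SNR$.
By \eref{eq:heat}, the heat is
\[
{\dot Q}=\frac{\langle Y^2\rangle-kT}\tau=\frac T{\tau_{\rm v}}\,\SNR\,\vartheta_k\;\longrightarrow\;\frac T{\tau_{\rm v}}\,u_-(\theta),
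\]
which proves theorem~\ref{th:cool}. $\square$

\end{document}
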